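# Sample Size for Certifying Calibration of Heterogeneous Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Before a model of heterogeneous treatment effects is deployed, one would like to certify that its calibration error is small. With randomly sampled patients, this takes polynomially more data than estimating an average effect, and it is impossible without assumptions on the calibration function. We show that both obstacles come from how patients are enrolled. Suppose a trial screens $N$ candidates and randomizes $n$ of them. If the calibration function has Hölder smoothness $s>1/4$, the minimax error for the root of the $\ell_2$ calibration error is of order $(nN)^{-s/(4s+1)}+\sqrt{\log n/n}$. If enrollment must be fixed in advance, the second term becomes $\log n/\sqrt n$. When patients can be recruited at any chosen predicted effect, no smoothness is needed and we find the exact constant: ruling out a squared calibration error of $\epsilon$ at level $\alpha$ takes $(1+o(1))\sqrt{2/(\pi e)}\,\log(1/\alpha)\log(1/\epsilon)/\epsilon$ patients. The optimal trial keeps enrolling in a group for as long as the group's leave-one-out estimate of calibration error stays positive.

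## 1 Introduction

Models of heterogeneous treatment effects (HTEs) are increasingly judged by their calibration: patients who are promised a certain benefit should, on average, receive it. Xu and Yadlowsky (2022) quantified departures from this ideal by the expected calibration error for treatment heterogeneity (ECETH), denoted $\theta$, and gave a de-biased leave-one-out estimator. They argued that a model should be accepted only after a test rejects $H_0:\theta\ge\epsilon$. They also pointed to the main practical obstacle. Trials are sized for the average effect, which leaves too few patients to resolve the calibration function.

For random samples, no estimator removes this obstacle. If the calibration function has Hölder smoothness $s$, the smallest detectable value of $\sqrt\theta$ is of order $n^{-2s/(4s+1)}$ (Ingster and Suslina, 2003; Lee et al., 2023). Without a quantitative regularity assumption, certification is impossible (Lee et al., 2023; see also Gupta et al., 2020).

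A validation trial need not take a random sample, however. A health system can compute predictions for everyone in its records, and an advertiser can do so for every user. The expensive steps are randomization and follow-up. Selective sampling does not improve the rate for estimating a Hölder regression curve (Castro et al., 2005), but the ECETH is a single number, and it may help there.

The closest earlier work allows unrestricted repeated sampling. Wang (2026) states a root-$n$ rate for the $\ell_1$ calibration error of a classifier with a Lipschitz calibration curve, when any confidence level can be queried. Testing and estimation for populations of coins or bandit arms are studied by Chandrasekaran and Karp (2014), Levi et al. (2014), Jamieson et al. (2016), Lee and Valiant (2021) and Wang et al. (2022). Adaptive sampling for nested expectations is studied by Giles and Haji-Ali (2019), and is compared with preassigned sampling in the preprint arXiv:2612.50848. This literature leads one to expect a sample size of order $1/\epsilon$, up to logarithms, when sampling is unrestricted. To our knowledge, it gives neither the sharp sample size for the test of $H_0$ nor the rate achievable from a finite pool, in which each patient yields one outcome.

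In this paper, we settle both questions. Theorem 1 gives the minimax trade-off between screening and enrollment, including logarithmic factors, for adaptive and for pre-specified trials. Theorem 2 gives the sample size for certification, including its constant, when recruitment is unrestricted. The adaptive lower bounds cover every rule for choosing patients and treatments.

## 2 Defining and Estimating Calibration Error under Selective Enrollment

Let $(X,Y(0),Y(1))\sim P$, with potential outcomes in $[0,1]$. A model trained on other data predicts the effect $\Delta=\hat\tau(X)\in[-1,1]$, which we regard as a coordinate of $X$. The calibration function, its residual and the $\ell_2$-ECETH are

$$\gamma(\delta)=\mathbb E[Y(1)-Y(0)\mid\Delta=\delta],\qquad f(\delta)=\gamma(\delta)-\delta,\qquad \theta=\mathbb E f(\Delta)^2 .$$

Fix $C_0>0$. For $s>0$ put $d=\lceil s\rceil$. The class $\mathcal P_s$ contains the laws for which $f$ extends from the support of $\Delta$ to a function on $[-1,1]$ whose derivatives of orders $0,\dots,d-1$ are bounded by $C_0$, the last being $(s-d+1)$-Hölder with constant $C_0$. The class $\mathcal P_0$ contains all laws. The distribution of $\Delta$ is unrestricted in every class.

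### 2.1 Enrollment Designs

A *pool design* sees the covariates of $N$ independent units and enrolls at most $n$ of them, one at a time. For each, it chooses a treatment $W$ and observes $Y=Y(W)$.

An *on-demand design* knows the law of $\Delta$. At each of at most $n$ steps, it names a value $\delta$ in the support and enrolls a fresh unit from the conditional law given $\Delta=\delta$. A version of this conditional law is fixed as part of $P$. This model idealizes a very large pool.

Both kinds of design may randomize. A design is *adaptive* if its choices may depend on earlier outcomes, and *pre-specified* otherwise.

#### 2.1.1 Choice of Score

Our designs assign $W$ by a fair coin, draw $\tilde Y\sim\mathrm{Bernoulli}(Y)$, and record

$$\Gamma=(2W-1)(2\tilde Y-1)\in\{-1,1\}.$$

This score satisfies $\mathbb E[\Gamma\mid\Delta]=\gamma(\Delta)$. For binary outcomes, it is the augmented inverse propensity weighted score with outcome model $1/2$.

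### 2.2 $\ell_2$-ECETH Estimation

We estimate $\sqrt\theta$, which is on the scale of a treatment effect. Let $R_{\rm ad}$ be the infimum of those $r$ for which some adaptive design and estimator have error at most $r$, with probability at least $9/10$, for every $P\in\mathcal P_s$. Define $R_{\rm pre}$ likewise for pre-specified designs.

**Theorem 1.** *Let $s>0$, and fix $\beta\ge1$ with $\beta>1/(4s)$. For pool designs, all large $n$ and all $N\ge n^\beta$,*

$$R_{\rm ad}\asymp (nN)^{-\frac{s}{4s+1}}+\sqrt{\frac{\log n}{n}},\qquad R_{\rm pre}\asymp (nN)^{-\frac{s}{4s+1}}+\frac{\log n}{\sqrt n}.$$

*The constants depend only on $(s,C_0,\beta)$. For on-demand designs and every $s\ge0$, the same statements hold with the first term deleted.*

When $s>1/4$, the theorem covers every $N\ge n$, and $N=n$ recovers the rate for random samples. Screening replaces $n$ in that rate by the geometric mean $\sqrt{nN}$, until a nearly parametric floor is reached. For a Lipschitz calibration function, a pool of size $n^{3/2}$ improves the rate from $n^{-2/5}$ to $\sqrt{\log n/n}$. The lower bounds are proved by testing against $\theta=0$, so they also apply to certification.

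The optimal design approximates a de-biased estimator that would use the outcomes of all $N$ units. It enrolls some blocks of similar patients completely, which measures small and widespread miscalibration. It also runs many short experiments of random depth, which measure large and rare miscalibration. Section A.2 gives the construction.

### 2.3 Sample Size When Checking Calibration

A test *certifies* the model when it rejects $H_0:\theta\ge\epsilon$. It has level $\alpha$ if it certifies with probability at most $\alpha$ for every $P\in\mathcal P_s$ with $\theta\ge\epsilon$. Let $\zeta$ be standard normal with density $\varphi$, and put

$$\kappa=\mathbb E(\zeta^2-1)^+=2\varphi(1)=\sqrt{\frac{2}{\pi e}},\qquad n_*(\epsilon)=\frac{\kappa}{2s+1}\,\log\frac1\alpha\cdot\frac{\log(1/\epsilon)}{\epsilon}.$$

**Theorem 2.** *Fix $s\ge0$ and $\alpha,\eta\in(0,1)$, and consider adaptive on-demand designs as $\epsilon\to0$.*

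*(a) There are level-$\alpha$ tests that enroll at most $(1+\eta)n_*(\epsilon)$ units and certify with probability tending to one, uniformly over $P\in\mathcal P_s$ with $\theta=0$. For $s=0$, the level holds for every $\epsilon\in(0,1)$, and the power tends to one whenever $\theta=o(\epsilon)$.*

*(b) There is a law $P_0\in\mathcal P_s$ with $\theta=0$ under which any level-$\alpha$ tests enrolling at most $(1-\eta)n_*(\epsilon)$ units certify with probability bounded away from one.*

Estimating an average effect to within $\sqrt\epsilon$ takes order $1/\epsilon$ patients. Certifying the whole calibration function, with no regularity assumption, therefore costs one logarithm more. Smoothness saves exactly the constant factor $2s+1$.

#### 2.3.1 Leave-one-out Stopping

The optimal design for $s=0$ is simple. To form a *group*, draw $\delta$ from the law of $\Delta$ and enroll units with that prediction. With $Z_i=\Gamma_i-\delta$, the single-bin estimator of Xu and Yadlowsky after $t$ units is

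$$U_t=\frac1{t(t-1)}\sum_{i\ne j}Z_iZ_j,\qquad \mathbb E[U_t\mid\delta]=f(\delta)^2 .$$

Let $U_t^{-i}$ be the same statistic computed without unit $i$. The group starts with two units and *passes* step 2 with probability $U_2^+/4$. After passing step $t-1$, it enrolls one more unit and passes step $t$ with probability

$$\frac{U_t^+}{t^{-1}\sum_{i\le t}(U_t^{-i})^+},\qquad 0/0:=0 .$$

The group is closed at its first failure. So it is closed if $U_t\le0$, and it continues if every $U_t^{-i}$ is positive. Lemma 1 below shows that

$$\mathbb P(\text{the group passes step }t)=\tfrac14\,\mathbb E U_t^+\ \ge\ \theta/4\qquad\text{for every }t\ge2. \tag{1}$$

Run $\lceil4\log(1/\alpha)/\epsilon\rceil$ groups. Certify if none passes step $M=2+\lceil\sqrt{\log(1/\epsilon)}/\epsilon\rceil$ and the budget has not been exceeded. The level follows from (1). For a calibrated model, $\mathbb EU_t^+$ is at most about $\kappa/t$, and summing over $t$ gives the sample size.

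## 3 Discussion

The difficulty of validating an HTE model depends on who is enrolled. A trial that selects patients by their predictions can measure calibration error almost as accurately as it measures an average effect. All but a factor of $\sqrt{\log n}$ of this gain is available without interim analyses. Since a score in $\{-1,1\}$ is a binary label, both theorems also describe the number of labels needed to audit a binary classifier. On the probability scale, $n_*$ is divided by four.

The results have limitations. Certification over $\mathcal P_0$ requires exact ties in $\Delta$, so for a continuous prediction and a finite pool, Theorem 1 is the relevant statement. The constant in Theorem 2 is a worst case over outcome distributions. It is also asymptotic: we have not optimized lower-order terms or run simulations. Finally, the designs for $s>0$ use the value of $s$, and we leave open the case of small pools when $s\le1/4$.

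# Supplementary Material

## A PROOFS

We write $\ell=\log(1/\epsilon)$. The constant $C$ may change from line to line and depends only on fixed parameters.

### A.1 The Stopping Rule: Proof of Theorem 2(a)

Fix $\delta$ and write $f=f(\delta)$ and $\gamma=\gamma(\delta)$. Let $\Gamma_1,\Gamma_2,\dots$ be the i.i.d. scores of a group, and let $S_t=\sum_{i\le t}\Gamma_i$. Conditional expectations given $S_t$ do not depend on $\gamma$, so a design can compute them. The next lemma turns a reverse martingale into a stopping rule, an idea from Bernoulli factories (Łatuszyński et al., 2011).

**Lemma 1.** *Let $G_{t_0}\le1$ be a function of $S_{t_0}$, and let $G_t=\mathbb E[G_{t_0}\mid S_t]$ for $t>t_0$. Let the group pass step $t_0$ with probability $G_{t_0}^+$. Having passed step $t-1$, let it pass step $t$ with probability $G_t^+/\mathbb E[G_{t-1}^+\mid S_t]$. Then it passes step $t$ with probability $\mathbb EG_t^+\ge\mathbb EG_{t_0}$.*

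*Proof.* Since $\Gamma_t$ is independent of the past, $G_t=\mathbb E[G_{t-1}\mid S_t]$. By Jensen's inequality, the ratio is at most one. We claim that $\mathbb P(\text{pass }t\mid S_t)=G_t^+$, which holds at $t_0$. If it holds at $t-1$, the same independence gives $\mathbb P(\text{pass }t-1\mid S_t)=\mathbb E[G_{t-1}^+\mid S_t]$. Multiplying by the ratio proves it at $t$. ∎

Taking $t_0=2$ and $G_2=U_2/4$ gives $G_t=U_t/4$. This is the rule of Section 2.3.1, and (1) follows.

**Lemma 2.** *For $t\ge2$, $\ \mathbb EU_t^+\le f^2+2|f|t^{-1/2}+\kappa/t+Ct^{-3/2}$, with $C$ absolute.*

*Proof.* Put $E_i=\Gamma_i-\gamma$, $\ v=\mathbb EE_i^2\le1$ and $F=t^{-1/2}\sum_{i\le t}E_i$. Then

$$U_t=f^2+\frac{2fF}{\sqrt t}+\frac{F^2-t^{-1}\sum_iE_i^2}{t-1}.$$

We have $\mathbb E|F|\le1$ and $\mathbb E|t^{-1}\sum_iE_i^2-v|\le2t^{-1/2}$. Also $\mathbb E(F^2-v)^+=\mathbb E(v-F^2)^+$, and $x\mapsto(v-x^2)^+$ is 2-Lipschitz. For $v>0$, the Wasserstein distance between $F$ and $\sqrt v\,\zeta$ is at most $C\,\mathbb E|E_1|^3/(v\sqrt t)\le2C/\sqrt t$ (Chen et al., 2011). Hence $\mathbb E(F^2-v)^+\le\kappa v+Ct^{-1/2}$. This bound is trivial when $v=0$. ∎

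Let $T$ be the number of units in a group run up to step $M$, so that

$$T=t_0+\sum_{t=t_0}^{M-1}1\{\text{pass }t\}.$$

If the budget would be exceeded, the design stops without certifying. This cannot raise the level.

**Step 1: No smoothness.** With $A=\lceil4\log(1/\alpha)/\epsilon\rceil$ groups, (1) bounds the level by $(1-\epsilon/4)^A\le\alpha$.

Now let $\theta=o(\epsilon)$. Averaging Lemma 2 over $\delta$ gives

$$\mathbb P(\text{pass }t)\le C\Big(\theta+\frac1t\Big),\qquad \mathbb ET\le\frac\kappa4\log M+C(1+M\theta),\qquad \mathbb ET^2\le C(M+M^2\theta).$$

Some group passes step $M$ with probability at most $CA(\theta+1/M)\to0$. Total enrollment has mean at most $(1+o(1))n_*$ and variance $O(\ell/\epsilon^2)=o(n_*^2)$. By Chebyshev's inequality, it stays within budget with probability tending to one.

**Step 2: A pilot for $s>0$.** Put $a_0=(\epsilon\ell)^{s/(2s+1)}$. Cover $[-1,1]$ by $O(a_0^{-1/s})$ closed intervals of length at most $a_0^{1/s}$. In each interval, choose as nodes $d$ points of the support of $\Delta$ that maximize the absolute Vandermonde determinant. If the interval contains fewer than $d$ support points, take them all.

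By maximality, the Lagrange basis polynomials are bounded by one on the support within the interval. By Taylor's theorem, $f$ is within $Ca_0$ of a polynomial of degree less than $d$ there. Therefore

$$\sup_{\text{support}}|f|\le C\Big(\max_{\text{nodes}}|f|+a_0\Big).$$

Enroll $O(\ell/a_0^2)$ units at each node, so that with probability at least $1-\epsilon$ every node value is estimated to within $a_0$. This takes $O(1/\epsilon)=o(n_*)$ units. Refuse to certify if some estimate exceeds $a_0$ in absolute value.

If $\theta=0$, then $f$ vanishes on the support by continuity, and the pilot refuses with probability at most $\epsilon$. If $|f|>2a_0$ at some node, it refuses with probability at least $1-\epsilon$. It remains to control the level when $\sup|f|\le Ca_0$.

**Step 3: Starting the groups late.** Let $t_0=\lfloor1/(\ell a_0^2)\rfloor$ and $c=(t_0-1)/18$. Apply Lemma 1 to

$$G_{t_0}=\frac19\Big(1-\operatorname{Re}\prod_{i\le t_0}\big(1+\mathrm iZ_i/\sqrt{t_0}\big)\Big).$$

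The product has modulus at most $e^2<8$, so $G_{t_0}\le1$. Let $U_t^{(j)}$ be the average of $Z_{i_1}\cdots Z_{i_j}$ over the $j$-subsets of $\{1,\dots,t\}$. Expanding the product gives

$$G_t=\frac19\sum_{\substack{2\le j\le t_0\\ j\text{ even}}}(-1)^{j/2+1}\binom{t_0}{j}t_0^{-j/2}\,U_t^{(j)} ,$$

whose first term is $cU_t$. Since $\mathbb EU_t^{(j)}=f^j$, the mean is an alternating series with successive ratios at most $t_0f^2\le C/\ell$. Thus $\mathbb EG_{t_0}\ge cf^2(1-C/\ell)$.

Run $A=\lceil(1+\eta/2)\log(1/\alpha)/(c\epsilon)\rceil$ groups, and certify if none passes step $M$. When $\theta\ge\epsilon$, this has probability at most $\exp\{-Ac\epsilon(1-C/\ell)\}\le\alpha$ for small $\epsilon$.

When $f=0$, the $U_t^{(j)}$ are orthogonal, with second moments at most $\binom tj^{-1}$. Hence

$$\mathbb E(G_t-cU_t)^2\le\sum_{j=4}^{t_0}\binom{t_0}j^2t_0^{-j}\binom tj^{-1}\le\sum_{j\ge4}\frac{(t_0/t)^j}{j!}\le(t_0/t)^4 .$$

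So $\mathbb P(\text{pass }t)\le c\,\mathbb EU_t^++(t_0/t)^2$, and Lemma 2 gives

$$\mathbb P(\text{pass }M)\le Cc/M,\qquad \mathbb ET\le c\kappa\log(M/t_0)+Cc,\qquad\mathbb ET^2\le CcM .$$

Here $\log(M/t_0)\sim\ell/(2s+1)$ and $c\epsilon\to0$. Total enrollment therefore has mean at most $(1+\eta/2+o(1))n_*$ and variance $O(M/\epsilon)=o(n_*^2)$. Some group passes step $M$ with probability $O(\ell^{-1/2})$. This proves Theorem 2(a). ∎

### A.2 Upper Bounds in Theorem 1

Let $\Lambda_n=\log n$ for adaptive designs and $\Lambda_n=\log^2n$ for pre-specified designs. A *coin with mean $x$* produces independent signs with that mean. The following procedure uses a random truncation level, as in Rhee and Glynn (2015).

**Lemma 3.** *Let $\lambda=2^{-J}$, where $J\ge0$ is an integer with $4^J\le n$. Given two coins with unknown means $x,y$, put $\mu=\max(|x|,|y|)$. There is a procedure, called a probe, that uses at most $C\Lambda_n$ tosses in expectation and returns $V$ with*

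$$\mathbb EV^2\le C\mu^2\,1\{\mu>\lambda/2\}+Cn^{-2},\qquad \mathbb EV=xy-g(x,y).$$

*The function $g$ is known and satisfies $|g(x,y)|\le C\min(\mu,\lambda)^2$. In the pre-specified version, the numbers of tosses are drawn in advance.*

*Proof.* Let $L=\lceil16\log n\rceil$. The level-$j$ test tosses a coin afresh. It *fires* if the partial sums satisfy $|S_t|\ge2^{-j}t$ for all $4^j\le t\le L4^j$, and it stops at the first violation. Level $j$ fires if the test fires on either coin. We use two facts.

- Suppose $2^j\mu\le1/2$. Hoeffding's inequality gives $\mathbb P(|S_t|\ge2^{-j}t)\le2e^{-t4^{-j}/8}$. So level $j$ fires with probability at most $4n^{-2}$ and uses $O(4^j)$ tosses in expectation.
- Suppose $2^j\mu\ge2$, and by symmetry let $x=\mu$. A violation forces the supermartingale $\exp\{\mu(t\mu-S_t)/2-t\mu^2/8\}$ above $e^{4^j\mu^2/8}$. By Ville's inequality, level $j$ fails to fire with probability at most $e^{-4^j\mu^2/8}$.

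Let $j^*$ be the first level in $\{0,\dots,J\}$ that would fire, with $j^*=\infty$ if there is none. Draw $J'\le J$ independently, with $\mathbb P(J'\ge j)=4^{-j}$ for $0\le j\le J$. Run the levels up to $\min(j^*,J')$. If $j^*\le J'$, toss each coin $4^{j^*}$ more times and return $V=4^{j^*}\hat x\hat y$, where $\hat x,\hat y$ are the new sample means. Otherwise return $V=0$.

Then $g(x,y)=xy\,\mathbb P(j^*=\infty)$. Its bound is immediate for $\mu<2\lambda$, and follows from the second fact at level $J$ otherwise.

The second fact at level $j-1$ gives $\mathbb P(j^*\ge j)\le e^{-4^j\mu^2/32}$ when $2^j\mu\ge4$. Consequently

$$\sum_{j:\,2^j\mu>1/2}(1+4^j\mu^2)\,\mathbb P(j^*\ge j)\le C, \tag{2}$$

where $j$ ranges over $\{0,\dots,J\}$. Now

$$\mathbb EV^2\le\sum_{j\le J}\mathbb P(j^*=j)\,4^j(\mu^2+4^{-j})^2.$$

Levels with $2^j\mu\le1/2$ contribute $O(n^{-2})$. The other levels exist only if $\mu>\lambda/2$, and they contribute $O(\mu^2)$ by (2).

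Level $j$ is run with probability $4^{-j}\mathbb P(j^*\ge j)$. By the first fact and (2), the expected number of tosses is $O(J+L)$. For the pre-specified version, draw $J'$ first and toss each coin $(L+1)\sum_{j\le J'}4^j$ times. The expected number of tosses is then $2(L+1)(J+1)$. ∎

We will use the elementary implication

$$|\hat\theta-\theta|\le C(\rho\sqrt\theta+\rho^2)\quad\Longrightarrow\quad \big|(\hat\theta^+)^{1/2}-\sqrt\theta\big|\le C'\rho . \tag{3}$$

It follows by treating $\sqrt\theta\le\rho$ and $\sqrt\theta>\rho$ separately.

**Step 1: On-demand designs.** Draw $\delta$ from the law of $\Delta$. To toss either coin, enroll a unit at $\delta$ and draw a sign with mean $(\Gamma-\delta)/2$. Then $x=y=f(\delta)/2$.

Take $\lambda^2\asymp1/n$ and average $A_1=\lfloor c_1n/\Lambda_n\rfloor$ independent probes. Choose the constant $c_1$ so that their expected total cost is at most $n/200$. Abort if the cost would exceed $n/2$, which happens with probability at most $1/100$. Four times the unaborted average estimates $\theta$ with bias $O(1/n)$ and variance $O(\Lambda_n(\theta+n^{-2})/n)$. Chebyshev's inequality and (3) give the error $O(\sqrt{\Lambda_n/n})$.

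**Step 2: A statistic for the whole pool.** By discarding units, we may assume that $N=2N'$ is even and $N\le n^{1+1/(2s)}/\log n$. This does not change the order of the claimed bound. Put

$$K=\lceil(nN)^{1/(4s+1)}\rceil,\qquad m=\lceil N'/K\rceil,\qquad\rho=K^{-s}+\sqrt{\Lambda_n/n}.$$

Then $m\asymp N/K$ and $nm\asymp K^{4s}$. Moreover $m=o(n)$, and $m$ exceeds a positive power of $n$.

Give every unit a latent score $\Gamma$, revealed only if the unit is enrolled. Sort the units by $\Delta$ and pair consecutive ones. Let $z,z'\in[-1,1]^{N'}$ collect the values $(\Gamma-\Delta)/2$ of the first and second members of the pairs. Given the predictions, all entries are independent. Let $u,u'$ be their conditional means. Use the inner product $\langle z,z'\rangle=\sum_iz_iz_i'/N'$.

Cut $[-1,1]$ into $K$ equal intervals and assign each pair by its first prediction. Split the pairs in each interval into as few *blocks* of at most $m$ pairs as possible. There are at most $2K$ blocks. Let $\Pi$ be the orthogonal projection onto vectors that are, on each block, polynomials of degree less than $d$ in the first prediction. Its rank $D$ satisfies $N'/m\le D\le2dK$. Define

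$$Q=\langle\Pi z,\Pi z'\rangle .$$

Taylor's theorem gives $\|u-\Pi u\|\le CK^{-s}$. The gaps within pairs sum to at most 2, so Jensen's inequality gives $\|u-u'\|\le CN^{-\min(s,1/2)}\le C\rho$. The pool average $\theta_N$ of $f(\Delta)^2$ equals $2(\|u\|^2+\|u'\|^2)$. For $\theta>0$, it satisfies

$$\mathbb E(\sqrt{\theta_N}-\sqrt\theta)^2\le\operatorname{Var}(\theta_N)/\theta\le4/N.$$

Thus $2\|u\|=\sqrt\theta+O_P(\rho)$, and both $\Pi u$ and $\Pi u'$ lie within $C\rho$ of $u$.

Given the predictions, $Q$ has mean $\langle\Pi u,\Pi u'\rangle$ and variance at most $(\|u\|^2+\|u'\|^2)/N'+D/N'^2$. Since $D/N'^2\le CK/(nN)\le C\rho^4$, we obtain, uniformly over $\mathcal P_s$,

$$4Q=\theta+O_P(\rho\sqrt\theta+\rho^2). \tag{4}$$

**Step 3: Turning coefficients into coins.** Choose an orthogonal basis $e_1,\dots,e_D$ of the range of $\Pi$, with each $e_l$ supported on one block and $\sum_ie_{li}^2=m$. Put

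$$x_l=\frac1m\sum_ie_{li}z_i,\qquad y_l=\frac1m\sum_ie_{li}z_i',\qquad w=\frac{mD}{N'}\in[1,C].$$

Then $Q=wD^{-1}\sum_lx_ly_l$.

By Cauchy–Schwarz, $\sum_i|e_{li}|/m\le1$. To toss a coin with mean $x_l$, select $i$ with probability $|e_{li}|/m$, reveal $z_i$, and draw a sign with mean $\operatorname{sgn}(e_{li})z_i$. With the remaining probability, draw a fair sign. A score that is already known is reused. Given the latent scores, the tosses are i.i.d., and each costs at most one enrollment. The same construction applies to $y_l$. Alternatively, a *census* of the block reveals $x_l$ and $y_l$ exactly, for at most $2m$ enrollments.

Run $A_1$ probes, with the abort rule of Step 1, and $A_2=\lfloor n/(4m)\rfloor$ censuses. Each uses an independent uniform index $l$. Let $\lambda$ be the smallest number of the form $2^{-J}$ with $\lambda^2\ge16\log n/m$. Set

$$\hat Q=w\Big(\frac1{A_1}\sum_{\text{probes}}V+\frac1{A_2}\sum_{\text{censuses}}g(x_l,y_l)\Big).$$

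The design enrolls at most $n$ units, and it is pre-specified if the probes are.

**Step 4: The variance.** We analyze the unaborted statistic. Given the predictions and latent scores, $\hat Q$ is unbiased for $Q$. With $\mu_l=\max(|x_l|,|y_l|)$, Lemma 3 bounds its variance by

$$\frac CD\sum_l\Big[\frac{\Lambda_n}{n}\big(\mu_l^21\{\mu_l>\lambda/2\}+n^{-2}\big)+\frac mn\min(\mu_l,\lambda)^4\Big]. \tag{5}$$

Now condition only on the predictions. Let $\bar\mu_l$ be the larger of the absolute means of $x_l$ and $y_l$, and let $\nu_l$ be the larger of their absolute deviations from those means. Then $\mu_l\le\bar\mu_l+\nu_l$. Hoeffding's inequality gives $\mathbb P(\nu_l>t)\le4e^{-2mt^2}$, so $\mathbb P(\nu_l>\lambda/4)\le4n^{-2}$ and $\mathbb E\nu_l^4\le C/m^2$. If $\nu_l\le\lambda/4$ and $\mu_l>\lambda/2$, then $\mu_l\le2\bar\mu_l$. Hence

$$\mathbb E\,\mu_l^21\{\mu_l>\lambda/2\}\le4\bar\mu_l^2+4n^{-2},\qquad\mathbb E\min(\mu_l,\lambda)^4\le8\lambda^2\bar\mu_l^2+C/m^2 .$$

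Finally, $D^{-1}\sum_l\bar\mu_l^2\le\|u\|^2+\|u'\|^2$, which has mean $\theta/2$. Substituting into (5),

$$\mathbb E(\hat Q-Q)^2\le C\Big(\frac{\Lambda_n\theta}{n}+\frac{\Lambda_n}{n^3}+\frac1{nm}\Big)\le C(\rho^2\theta+\rho^4).$$

Together with (3) and (4), this shows that $2(\hat Q^+)^{1/2}$ has error at most $C\rho$ with probability at least $9/10$, allowing for the abort event. ∎

### A.3 Lower Bounds in Theorems 1 and 2

The sharp constant comes from an inequality for stopped Brownian motion. Its proof uses a self-similar solution of the heat equation with a square-root boundary, in the manner of Davis (1976).

**Lemma 4.** *For each $\omega>0$ there is $b\ge e$ such that, for every standard Brownian motion $B$ and every integrable stopping time $\sigma$,*

$$\mathbb E\int_{\mathbb R}\big(e^{aB(\sigma)-a^2\sigma/2}-b\big)^+\frac{da}{|a|^3}\le\frac{1+\omega}{\kappa}\,\mathbb E\sigma .$$

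*Proof.* Let $h(y)=1/\varphi(y)-y/\varphi(1)$. Since $y\varphi(y)$ is maximized at $y=1$, the function $h$ is nonnegative and has a double zero at 1. Define an even function $v$ by $v=0$ on $[-1,1]$ and

$$v(y)=(y^2-1)\int_1^y\frac{h(u)}{(u^2-1)^2}\,du,\qquad y>1 .$$

Then $v\ge0$ and $v(1)=v'(1)=0$, so $v'$ is locally Lipschitz. For $y>1$ we have $(y^2-1)v'-2yv=h$, and differentiating gives $(y^2-1)v''-2v=h'$. Therefore

$$(y^2-1)(v''-yv'+2v)=h'-yh=\frac{y^2-1}{\varphi(1)} .$$

It follows that $\mathcal V(x,t)=t\,v(x/\sqrt t)$ satisfies, away from $|x|=\sqrt t$,

$$\partial_t\mathcal V+\tfrac12\partial_x^2\mathcal V=\kappa^{-1}1\{|x|>\sqrt t\}.$$

By l'Hôpital's rule, $v(y)\sim1/(y^3\varphi(y))$ as $y\to\infty$. In particular, $\mathbb Ev(\zeta)<\infty$. Apply Itô's formula from a time $t_1>0$, localize, and use Fatou's lemma to get

$$\mathbb E[\mathcal V(B(\sigma),\sigma);\,\sigma>t_1]\le t_1\mathbb Ev(\zeta)+\mathbb E\sigma/\kappa .$$

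Letting $t_1\to0$ gives $\mathbb E[\mathcal V(B(\sigma),\sigma);\,\sigma>0]\le\mathbb E\sigma/\kappa$.

The integral in the lemma vanishes if $\sigma=0$. Otherwise it equals $\sigma\,r(B(\sigma)/\sqrt\sigma)$, where

$$r(y)=\int_{\mathbb R}(e^{uy-u^2/2}-b)^+|u|^{-3}\,du.$$

This function is even and vanishes unless $y^2>2\log b$. For $y>0$, its integrand vanishes unless $u>1/y$. Hence, as $y\to\infty$,

$$r(y)\le\frac1{\varphi(y)}\int_{1/y}^\infty\varphi(u-y)\,u^{-3}\,du\sim\frac1{y^3\varphi(y)} .$$

For the last step, the range $u<y/2$ contributes at most $y^3\,\mathbb P(\zeta>y/2)$ to the integral, and dominated convergence handles the rest. The upper bound does not depend on $b$. So $r\le(1+\omega)v$ everywhere once $b$ is large. ∎

**Step 1: A family of laws.** Fix a small $\omega>0$. Let $X=\Delta$ be uniform on $[0,\omega]$, and cut this interval into $K$ equal bins. Take a smooth function $\psi$ supported in $(0,1)$, with $0\le\psi\le1$ and $\int\psi^2\ge1-\omega$. Given amplitudes $a_1,\dots,a_K$, set

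$$f(\delta)=(1-\delta)\tanh\big(a_k\,\psi(K\delta/\omega-k+1)\big)\quad\text{on bin }k .$$

Given $\Delta=\delta$, let $Y(w)$ be Bernoulli with mean $\{1+(2w-1)(\delta+f(\delta))\}/2$.

For $j\le\lceil s\rceil$, the $j$th derivative of $f$ is $O(K^j\max_k|a_k|)$. So there is $c_0>0$ such that, whenever $\max_k|a_k|\le c_0K^{-s}$, the law lies in $\mathcal P_s$ and

$$\theta\ge(1-\omega)^4K^{-1}\sum_ka_k^2 . \tag{6}$$

Let $P_0$ be the law with all amplitudes zero. It does not depend on $K$.

Suppose an enrolled unit $i$ lies in bin $k$ and has bump value $\psi_i$. Its outcome can be generated from a sign $\xi_i$ with mean $\tanh(a_k\psi_i)$: put $\Gamma=1$ with probability $\delta$ and $\Gamma=\xi_i$ otherwise, and let $Y=\{1+(2W-1)\Gamma\}/2$. Revealing $\xi_i$ can only help a design, and it makes the choice of treatment irrelevant. We assume from now on that $\xi_i$ is revealed.

For any design, the likelihood ratio of the whole record with respect to $P_0$ is $\prod_kL_k(a_k)$, where

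$$L_k(a)=\prod_{i\text{ enrolled in bin }k}\frac{e^{a\psi_i\xi_i}}{\cosh(a\psi_i)},\qquad\mathbb E_0L_k(a)=1 .$$

We draw the amplitudes independently from a prior. Let $\bar L_k$ be the prior average of $L_k$. The Kullback–Leibler divergence of the record's law under $P_0$ from its law under the mixture is

$$\mathrm{KL}=-\sum_k\mathbb E_0\log\bar L_k .$$

Let $T_k$ be the number of enrollments in bin $k$, so that $\sum_kT_k\le n$.

Suppose that $\mathrm{KL}\le1/2$ and that $\theta\ge\epsilon$ with prior probability $1-o(1)$. By Pinsker's inequality, the total variation distance is at most $1/2$. An estimator with error below $\sqrt\epsilon/2$ with probability $9/10$ would give a test with total error at most $1/5+o(1)$, which is impossible. So the minimax error is at least $\sqrt\epsilon/2$.

**Step 2: The limit imposed by the pool.** Take $K=\lceil(nN)^{1/(4s+1)}\rceil$. Let $a_k=\pm a$ with fair signs, where $a=c_2K^{-s}$ and $c_2\le c_0$. Write $\Sigma_k=\sum_i\psi_i\xi_i$, with the sum over enrollments in bin $k$. Since $x^2/2-x^4/12\le\log\cosh x\le x^2/2$,

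$$-\log\bar L_k\le\frac{a^2}2\Big(\sum_i\psi_i^2-\Sigma_k^2\Big)+\frac{a^4}{12}\Sigma_k^4 .$$

Under $P_0$, $\Sigma_k$ is the final value of a martingale with quadratic variation $\sum_i\psi_i^2\le T_k$. So the first term has mean zero, and Burkholder's inequality gives $\mathbb E_0\Sigma_k^4\le C\,\mathbb E_0T_k^2$.

Let $N_k$ be the number of pool units in bin $k$. Then $\sum_kT_k^2\le n\max_kN_k$, and

$$\mathbb E\max_kN_k\le\log\big(K\,\mathbb Ee^{N_1}\big)\le\log K+(e-1)N/K\le CN/K.$$

The last inequality holds because $\beta>1/(4s)$ makes $N/K$ exceed a positive power of $N$. Hence $\mathrm{KL}\le Ca^4nN/K\le Cc_2^4$. For small $c_2$, Step 1 and (6) give the lower bound of order $(nN)^{-s/(4s+1)}$ for all adaptive pool designs.

**Step 3: Rare miscalibration.** The remaining steps apply to both pool and on-demand designs, for every $s\ge0$. Put

$$K=\lceil\epsilon^{-1/(2s+1)}\rceil,\qquad\epsilon'=\frac{\epsilon}{(1-\omega)^5},\qquad a_-=\ell\sqrt\epsilon,\qquad a_+=\frac{K^{-s}}{\ell}.$$

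For $a_-\le|a|\le a_+$, let each amplitude equal $a$ with probability $q=\epsilon'/a^2$, and zero otherwise. Then $q\le C/\ell^2$ and $Kq\ge\ell^2$. By Chebyshev's inequality and (6), $\theta\ge\epsilon$ with prior probability $1-o(1)$, uniformly in $a$. Here $\bar L_k=1+q(L_k(a)-1)$, and we write $\mathrm{KL}_a$ for the divergence.

**Step 4: Adaptive designs.** Under $P_0$, generate the signs from independent Brownian motions $B_1,\dots,B_K$. For a unit $i$ in bin $k$, run $B_k$ until it has moved by $\pm\psi_i$, and let $\xi_i$ be the direction. If $\psi_i=0$, use an independent fair sign. The duration of this run is independent of $\xi_i$. It has mean $\psi_i^2$, and its Laplace transform at $a^2/2$ is $1/\cosh(a\psi_i)$.

Let $\sigma_k$ be the total time for which $B_k$ is run. It is a stopping time for $B_k$, once the filtration is enlarged by all the other, independent, randomness. We have $\sum_k\mathbb E_0\sigma_k\le n$. Moreover, $L_k(a)$ is the conditional expectation, given the record, of

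$$\tilde L_k(a)=e^{aB_k(\sigma_k)-a^2\sigma_k/2}.$$

The function $z\mapsto-\log(1+q(z-1))$ is convex and decreasing. So replacing $L_k$ by $\tilde L_k\wedge b$, with $b$ from Lemma 4, can only increase its expectation. Using $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, and $\mathbb E_0\tilde L_k=1$, we get

$$-\mathbb E_0\log\bar L_k\le q\,\mathbb E_0(\tilde L_k-b)^++q^2\,\mathbb E_0(\tilde L_k\wedge b-1)^2 .$$

To bound the last term, stop the exponential martingale at $\sigma_k$ or when it first reaches $b$, whichever is earlier. Since $b\ge2$, the stopped value is at least as far from 1 as $\tilde L_k\wedge b$. The Itô isometry then gives $\mathbb E_0(\tilde L_k\wedge b-1)^2\le a^2b^2\,\mathbb E_0\sigma_k$. Therefore

$$\mathrm{KL}_a\le\frac{\epsilon'}{a^2}\sum_k\mathbb E_0(\tilde L_k(a)-b)^++\frac{\epsilon'^2b^2n}{a^2}.$$

Let $I=\log(a_+/a_-)$, so that $2I\sim\ell/(2s+1)$. Average over $a$ with density $1/(2I|a|)$ on $a_-\le|a|\le a_+$, and apply Lemma 4 to each bin. For some $a$,

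$$\mathrm{KL}_a\le\frac{n\epsilon'}{2I}\Big(\frac{1+\omega}\kappa+\frac{b^2\epsilon'}{a_-^2}\Big)=\frac{1+\omega+o(1)}{(1-\omega)^5}\cdot\frac{(2s+1)\,n\epsilon}{\kappa\,\ell}. \tag{7}$$

Taking $\epsilon$ to be a small multiple of $\log n/n$ and using Step 1 shows that $R_{\rm ad}\gtrsim\sqrt{\log n/n}$.

For Theorem 2(b), let $n\le(1-\eta)n_*(\epsilon)$ and choose $\omega$ small in terms of $\eta$. For small $\epsilon$, (7) gives $\mathrm{KL}_a\le(1-\eta/2)\log(1/\alpha)$. Under the mixture, a level-$\alpha$ test certifies with probability at most $\alpha+o(1)$. Suppose its probability of certifying under $P_0$ tended to one along a sequence $\epsilon\to0$. The data-processing inequality would then give $\mathrm{KL}_a\ge\log(1/\alpha)-o(1)$, a contradiction. This proves Theorem 2(b).

**Step 5: Pre-specified designs.** Use the priors of Step 3, now restricted to $K^{1/4}\sqrt\epsilon\le a\le a_+$. Then $q\le CK^{-1/2}$, and the range has logarithmic length $I'\asymp\ell$.

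Condition on the covariates and the design's random choices, which fixes every $T_k$. We have $\mathbb E_0L_k(a)^2\le e^{a^2T_k}$ and $\bar L_k\ge1-q$. Hence

$$-\mathbb E_0\log\bar L_k\le\min\big\{2q,\ q^2(e^{a^2T_k}-1)\big\}.$$

Put $x_0=\frac14\log K$. If $a^2T_k\le x_0$, the second bound is at most $q^2a^2T_kK^{1/4}\le C\epsilon K^{-1/4}T_k$. Otherwise we use the first bound. Averaging over $a$ with density $1/(I'a)$ bounds the conditional divergence by

$$Cn\epsilon K^{-1/4}+\frac{2\epsilon'}{I'}\sum_{k:\,T_k>0}\int_{\sqrt{x_0/T_k}}^\infty\frac{da}{a^3}\ \le\ Cn\epsilon K^{-1/4}+\frac{n\epsilon'}{I'x_0}\ \le\ \frac{Cn\epsilon}{\ell^2}.$$

After removing the conditioning, some $a$ satisfies $\mathrm{KL}_a\le Cn\epsilon/\ell^2$. Taking $\epsilon$ to be a small multiple of $\log^2n/n$ shows that $R_{\rm pre}\gtrsim\log n/\sqrt n$. Together with Steps 2 and 4 and Section A.2, this proves Theorem 1. ∎
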